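\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,hyperref}
\usepackage{amssymb,mathtools,amsthm}

\newcommand{\sD}[1]{\underline{\sigma}(#1)}
\newcommand{\sU}[1]{\bar{\sigma}(#1)}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}

\newtheorem{thm}{Theorem}
\newtheorem{assum}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\begin{document}

\title{A short stability proof for low-dimensional controllers\\ of high-dimensional systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bajodek, Lhachemi and Valmorbida gave an explicit condition under which a finite-dimensional observer-based controller stabilizes, with a prescribed decay rate, a Riesz spectral system with bounded input and output operators and with eigenvalues whose real parts tend to $-\infty$. This article derives their theorem by integrating two scalar differential inequalities and substituting one into the other. No Lyapunov functional has to be tuned and no small-gain theorem is invoked. The proof works under a weaker condition than theirs. It also applies to unbounded input and output operators with suitably summable modal coefficients, and to small errors in the modelled modes. An example shows that the error bound in their second theorem, on robustness, is not sufficient as stated.
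\end{abstract}

\section{Introduction}

A controller for a partial differential equation is often designed from finitely many modes. The neglected modes are still excited by the input and still seen by the sensor, and the resulting loop, known as spillover, may destabilize the plant. The remedy of Sakawa~\cite{Sakawa} and Balas~\cite{Balas} is to move only the $n_0$ slow eigenvalues and to simulate some further stable modes in open loop, up to a total order $n$. The question is then how large $n$ must be.

One family of answers relies on quadratic Lyapunov functionals~\cite{KF,LP}. The main theorem of Bajodek, Lhachemi and Valmorbida~\cite[Theorem~1]{BLV} belongs to it. It gives an explicit number $\varrho_n$ such that $\varrho_n\leq1$ guarantees a prescribed decay rate. Its proof uses two Lyapunov matrices, three tuned weights and three applications of Young's inequality.

A second family relies on small-gain theorems. Gr\"une and Meurer~\cite{GM} use input-to-output stability estimates. Xia, Casadei, Ferrante and Scardovi~\cite{Xia} use exponentially weighted supremum norms, and their approach is the closest to ours. Both works cover plants that are not treated here, but their results are not the criterion $\varrho_n\leq1$. The estimates of~\cite{Xia} could be specialized to the present problem: one would bound the gain of each block and close the loop by a strict contraction, with further estimates on time derivatives if the sensor is unbounded. For a recent design by Galerkin approximation of parabolic systems, see~\cite{NP}.

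This work proves the theorem of~\cite{BLV} by a single substitution. The differential inequality for the \emph{norm} of the controlled block, once integrated, bounds that norm plus a multiple of its time integral. The total effect of each neglected mode is bounded by its initial value and a multiple of the same integral. The integrals cancel, and the pointwise decay estimate is what remains. The argument uses only that
\begin{itemize}
\item the controlled block satisfies a Lyapunov inequality,
\item the other modes are stable with the required margin,
\item one explicit series, which is controlled by $\varrho_n$, is small enough.
\end{itemize}
Only finite-dimensional quantities are differentiated. The underlying ideas are not new. Comparing the norms of subsystems is classical for large-scale systems~\cite{Siljak}, and the cancellation is an $L_1$ form of the small-gain principle~\cite{DV}. Computing one gain per neglected mode and summing is the idea of Selivanov and Fridman~\cite{SF}, who work with $L_2$ gains. The contribution is the resulting proof and the criteria that it yields.

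Section~2 recalls the setting. Section~3 contains the whole proof of the main theorem. Section~4 treats modelling errors, and Section~5 gives two examples, one of which contradicts~\cite[Theorem~2]{BLV}. Sections~4 and~5 are not needed for the main theorem.

\medskip
\textbf{Notation:} We write $\mathbb{N}=\{1,2,\dots\}$. The Euclidean norm and its induced matrix norm are $|\cdot|$, and $\|\cdot\|$ is the norm of $\ell_2(\mathbb{N})$. For a square matrix $M$, the smallest and largest real parts of its eigenvalues are $\sD{M}$ and $\sU{M}$. The adjoint is $M^\ast$, and $\prec$ is the strict order on Hermitian matrices. Sums over $i$ run over $\mathbb{N}$.

\section{Preliminaries and assumptions}

\subsection{System data}

The plant is $\dot x=\mathcal{A}x+\mathcal{B}u$, $y=\mathcal{C}x$, on $\ell_2(\mathbb{N})$. The input and output are finite-dimensional, $\mathcal{B}$ and $\mathcal{C}$ are bounded, and $\mathcal{A}$ has a Riesz basis of generalized eigenvectors.

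\begin{assum}\label{a1}
For every $r>0$, all but finitely many vectors of this basis belong to algebraically simple eigenvalues with real part below $-r$.
\end{assum}

Fix $\delta>0$. Let $n_0$ count the eigenvalues with real part at least $-\delta$, and let $n_1$ count the multiple eigenvalues among the others, both with multiplicity. As in~\cite{BLV}, order the basis by decreasing real parts and take $n\geq n_0+n_1$ such that the first $n$ modes include all of these. In this basis, whose coordinates give an equivalent norm, the plant reads
\begin{equation}\label{plant}
\left\{
\begin{aligned}
\dot x_0&=A_0x_0+B_0u,\qquad \dot x_1=A_1x_1+B_1u,\\
\dot z_i&=a_iz_i+b_iu,\qquad i\in\mathbb{N},\\
y&=C_0x_0+C_1x_1+\textstyle\sum_i c_iz_i,
\end{aligned}\right.
\end{equation}
with $x_0\in\mathbb{C}^{n_0}$, $x_1\in\mathbb{C}^{n-n_0}$ and $z=(z_i)\in\ell_2(\mathbb{N})$. The $b_i$ are rows and the $c_i$ are columns. Both sequences are square summable, since $\mathcal{B}$ and $\mathcal{C}$ are bounded. Moreover,
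\begin{equation}\label{gap}
\sU{A_1}<-\delta,\qquad \re a_i\leq-\mu<-\delta\quad(i\in\mathbb{N}),
\end{equation}
with $\mu=|\sD{A_1}|$. Any other $\mu$ satisfying~\eqref{gap} may be used below.

Write $x=(x_0,x_1)$ from now on, and let $\hat x$ be the state of the controller. As in~\cite{BLV}, the closed loop is \emph{exponentially stable with decay rate $\delta$} if there is $\kappa\geq1$ such that every solution satisfies
\begin{equation}\label{goal}
|x(t)|^2+\|z(t)\|^2+|\hat x(t)|^2\leq\kappa e^{-\delta t}R^2\quad(t\geq0),
\qquad R^2:=|x(0)|^2+\|z(0)\|^2+|\hat x(0)|^2 .
\end{equation}

\subsection{Controllability and observability}

The design requires gains $K_0,G_0$ and a Hermitian matrix $P_0\succ0$ such that
\begin{equation}\label{lyap}
P_0F_0+F_0^\ast P_0\prec-2\delta P_0,\qquad
F_0=\begin{bmatrix}A_0+B_0K_0&-G_0C_0\\0&A_0+G_0C_0\end{bmatrix}.
\end{equation}
It makes no difference below whether these matrices are real or complex.

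\begin{lem}\label{gains}
Such matrices exist if $(A_0,B_0)$ is controllable and $(C_0,A_0)$ is observable. This is the case if $(\mathcal{A},\mathcal{B})$ is exactly controllable and $(\mathcal{C},\mathcal{A})$ is exactly observable.
\end{lem}
\begin{proof}
Pole placement gives $\sU{F_0}<-\delta$, and then $P_0=\int_0^\infty e^{2\delta t}e^{tF_0^\ast}e^{tF_0}\dd t$ satisfies~\eqref{lyap}. For the second claim, if every state of~\eqref{plant} is reachable, then so is every $x_0$. If no nonzero state has identically zero free output, then neither has any nonzero state of the form $(x_0,0,0)$.
\end{proof}

\begin{rem}
Exact controllability and observability form Assumption~2 of~\cite{BLV}, where they serve only to obtain~\eqref{lyap}. We assume~\eqref{lyap} alone. This matters, because a bounded input operator of finite rank never gives exact controllability in finite time on an infinite-dimensional space~\cite[Section~4.1]{CZ}.
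\end{rem}

\section{Synthesis of the controller}

\subsection{Controller data}

The controller of~\cite{BLV}, of order $n$ and with state $\hat x=(\hat x_0,\hat x_1)$, is
\begin{equation}\label{cont}
\left\{
\begin{aligned}
\dot{\hat x}_0&=A_0\hat x_0+B_0u+G_0(C_0\hat x_0+C_1\hat x_1-y),\\
\dot{\hat x}_1&=A_1\hat x_1+B_1u,\qquad u=K_0\hat x_0 .
\end{aligned}\right.
\end{equation}
The closed-loop operator is a bounded perturbation of the diagonal generator $\operatorname{diag}(a_i)$, extended by zero to $(x,\hat x)$. Hence each initial state gives a unique continuous mild solution~\cite[Section~3.1]{Pazy}, and its coordinates satisfy~\eqref{plant} and~\eqref{cont} in the classical sense. With $e_j=x_j-\hat x_j$, $X=\begin{bsmallmatrix}\hat x_0\\e_0\end{bsmallmatrix}$ and $G=\begin{bsmallmatrix}-G_0\\G_0\end{bsmallmatrix}$, subtraction gives
\begin{equation}\label{loop}
\dot X=F_0X+GC_1e_1+\sum_iGc_iz_i,\qquad
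\dot z_i=a_iz_i+b_iK_0\hat x_0,\qquad
\dot e_1=A_1e_1 .
\end{equation}

\subsection{Two differential inequalities}

Let $|X|_0=(X^\ast P_0X)^{1/2}$, so that $|\hat x_0|\leq|X|_0/\sqrt{\sD{P_0}}$. Attach to each neglected mode the numbers
\[
\beta_i=\frac{|b_iK_0|}{\sqrt{\sD{P_0}}},\qquad
\gamma_i=|Gc_i|_0,\qquad
d_i=|\re a_i|-\frac\delta2 .
\]
Along a solution, put
\[
p=e^{\delta t/2}|X|_0,\qquad q_i=e^{\delta t/2}|z_i|,\qquad f=e^{\delta t/2}|GC_1e_1|_0 .
\]
These functions satisfy, almost everywhere,
\begin{align}
\dot p+\tfrac\delta2\,p&\leq f+\textstyle\sum_i\gamma_iq_i,\label{P}\\
\dot q_i+d_i\,q_i&\leq\beta_i\,p.\label{Q}
\end{align}
Indeed, where $X\neq0$, the derivative of $|X|_0$ is $\re(X^\ast P_0\dot X)/|X|_0$. By~\eqref{lyap} and the Cauchy--Schwarz inequality, this is at most $-\delta|X|_0+|\dot X-F_0X|_0$, which gives~\eqref{P}. Where $X=0$, the locally absolutely continuous function $p$ has a minimum, so $\dot p=0$ if it exists. The same computation for $z_i$ gives~\eqref{Q}.

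\subsection{Stability analysis}

Define
\[
\varrho_n=\frac{16\,\sum_i\beta_i^2\,\sum_i\gamma_i^2}{\delta^2\mu(\mu-\delta)},
\qquad
g_n=\sum_i\frac{\beta_i\gamma_i}{d_i}.
\]
Since $\sD{P_0}\beta_i^2=\sU{K_0^\ast b_i^\ast b_iK_0}$ and $\gamma_i^2=c_i^\ast G^\ast P_0Gc_i$, the number $\varrho_n$ is exactly that of~\cite[Eq.~(19)]{BLV}. The case $\varrho_n\leq1$ of the next result is therefore the main theorem of that paper.

\begin{thm}\label{main}
Let $\delta>0$, let Assumption~\ref{a1} hold, and let $K_0,G_0,P_0$ satisfy~\eqref{lyap}. If $\varrho_n\leq1$, or more generally if $g_n\leq\delta/2$, then the closed loop~\eqref{plant},~\eqref{cont} is exponentially stable with decay rate $\delta$.
\end{thm}

\begin{proof}
As $d_i\geq\mu-\delta/2\geq\sqrt{\mu(\mu-\delta)}$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
g_n\leq\tfrac\delta4\sqrt{\varrho_n}.
\end{equation}
So assume $g_n\leq\delta/2$. Let $k$ denote constants independent of $t$, $i$ and the initial state. By~\eqref{gap}, $|e^{tA_1}|\leq ke^{-\delta t}$, and hence $\int_0^\infty f\leq kR$.

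Integrating~\eqref{Q} gives $d_i\int_0^tq_i\leq|z_i(0)|+\beta_i\int_0^tp$. Substitute this into the integral of~\eqref{P}, the terms of the series being nonnegative:
\begin{equation}\label{key}
p(t)+\Big(\frac\delta2-g_n\Big)\int_0^tp
\;\leq\;p(0)+\int_0^tf+\sum_i\frac{\gamma_i}{d_i}|z_i(0)| .
\end{equation}
The right-hand side is at most $kR$, since $(\gamma_i/d_i)\in\ell_2(\mathbb{N})$. Thus $p\leq kR$, so $x_0$, $\hat x_0$ and $u$ are bounded by $kRe^{-\delta t/2}$.

The remaining states are stable systems driven by $u$. From~\eqref{Q}, $q_i\leq|z_i(0)|+kR\beta_i/d_i$, so $\|z(t)\|\leq kRe^{-\delta t/2}$. Both $x_1$ and $\hat x_1$ solve $\dot w=A_1w+B_1u$, so they are bounded by
$kR\big(e^{-\delta t}+\int_0^te^{-\delta(t-s)}e^{-\delta s/2}\dd s\big)\leq kRe^{-\delta t/2}$.
Squaring gives~\eqref{goal}.
\end{proof}

\begin{rem}
By~\eqref{CS}, the condition $\varrho_n\leq4$ is already sufficient.
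\end{rem}

The existence of a suitable order, \cite[Corollary~1]{BLV}, follows at once.

\begin{cor}\label{order}
Under Assumption~\ref{a1} and~\eqref{lyap}, the closed loop is exponentially stable with decay rate $\delta$ for all sufficiently large $n$.
\end{cor}
\begin{proof}
The matrices $K_0,G_0,P_0$ do not depend on $n$. So $(\beta_i)$ and $(\gamma_i)$ are tails of fixed square summable sequences, and $g_n\leq\frac2\delta\|(\beta_i)\|\,\|(\gamma_i)\|\to0$.
\end{proof}

Because the output of the neglected modes is only ever integrated in time, the same proof admits some unbounded operators.

\begin{cor}\label{unb}
Consider~\eqref{plant} under~\eqref{gap} and~\eqref{lyap}. Instead of the square summability of $(b_i)$ and $(c_i)$, assume
\begin{equation}\label{sum}
\sum_i\frac{|b_i|^2+|c_i|^2}{|\re a_i|^2}<\infty,\qquad
\sum_i\frac{|b_i|\,|c_i|}{|\re a_i|}<\infty .
\end{equation}
Then each initial state gives a unique closed-loop solution with locally absolutely continuous coordinates, the equations holding almost everywhere. If $g_n\leq\delta/2$, these solutions satisfy~\eqref{goal}.
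\end{cor}
\begin{proof}
For continuous $u$, solving for $z_i$ gives $\sum_ic_iz_i=v+h*u$, where $v(t)=\sum_ic_ie^{a_it}z_i(0)$ and $h(t)=\sum_ic_ie^{a_it}b_i$. By~\eqref{sum}, both series converge absolutely in $L_1(0,\infty)$. After one integration, the equations for $(x,\hat x)$ become a linear Volterra equation of the second kind with continuous kernel and forcing term. Picard iteration gives its unique continuous solution, which determines $z$. The proof of Theorem~\ref{main} then applies unchanged, because $d_i\geq|\re a_i|/2$ ensures that $(\beta_i/d_i)$ and $(\gamma_i/d_i)$ are square summable.
\end{proof}

\section{Synthesis of the controller with uncertainties}

\subsection{Controller data}

Return to bounded operators, and let the controller~\eqref{cont} be built from approximate matrices $\hat A_j,\hat B_j,\hat C_j$, $j=0,1$. Write $\tilde A_0=A_0-\hat A_0$, and similarly for the others. Let $\hat F_0$ be the matrix $F_0$ formed from the approximate data. The first equation of~\eqref{loop} becomes
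\[
\dot X=\hat F_0X+\tilde F_0X+G(C_1x_1-\hat C_1\hat x_1)+\sum_iGc_iz_i,
\]
where
\[
\tilde F_0=\begin{bmatrix}-G_0\tilde C_0&-G_0\tilde C_0\\
\tilde A_0+\tilde B_0K_0+G_0\tilde C_0&\tilde A_0+G_0\tilde C_0\end{bmatrix}.
\]
With $H(t)=C_1e^{tA_1}B_1-\hat C_1e^{t\hat A_1}\hat B_1$, we measure the modelling error by
\[
\eta=\big|P_0^{1/2}\tilde F_0P_0^{-1/2}\big|
+\frac1{\sqrt{\sD{P_0}}}\int_0^\infty e^{\delta t/2}\big|P_0^{1/2}GH(t)K_0\big|\dd t .
\]
This is not the error measure of~\cite{BLV}. Section~\ref{counter} explains why a change is needed.

\subsection{Stability analysis}

\begin{thm}\label{robust}
Let $\delta>0$ and let Assumption~\ref{a1} hold. Suppose that $\sU{\hat A_1}<-\delta$ and that $K_0,G_0,P_0$ satisfy~\eqref{lyap} with $\hat F_0$ in place of $F_0$. If $g_n+\eta\leq\delta/2$, in particular if $\varrho_n\leq1$ and $\eta\leq\delta/4$, then the closed loop is exponentially stable with decay rate $\delta$.
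\end{thm}
\begin{proof}
Inequalities~\eqref{P} and~\eqref{Q}, hence~\eqref{key}, hold with $f=e^{\delta t/2}|\tilde F_0X+G(C_1x_1-\hat C_1\hat x_1)|_0$. By variation of constants,
\[
C_1x_1-\hat C_1\hat x_1=C_1e^{tA_1}x_1(0)-\hat C_1e^{t\hat A_1}\hat x_1(0)+H*(K_0\hat x_0),
\]
so Tonelli's theorem gives $\int_0^tf\leq kR+\eta\int_0^tp$. Then~\eqref{key} yields $p\leq kR$. The last paragraph of the proof of Theorem~\ref{main} applies, with $(\hat A_1,\hat B_1)$ in the equation of $\hat x_1$. The particular case follows from~\eqref{CS}.
\end{proof}

\begin{cor}
Under Assumption~\ref{a1}, fix $K_0,G_0,P_0$ satisfying~\eqref{lyap} for the exact data, and fix $n$ with $g_n<\delta/2$. Then every sufficiently accurate model gives the decay rate $\delta$.
\end{cor}
\begin{proof}
The strict inequalities required by Theorem~\ref{robust} persist under small errors, and $g_n$ does not depend on the model. Since $\sU{A_1}<-\delta$, Gronwall's inequality gives $|e^{t\hat A_1}|\leq ke^{-\delta t}$ uniformly for $\hat A_1$ near $A_1$. By dominated convergence, $\eta$ tends to zero with the errors.
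\end{proof}

\section{Examples}

\subsection{Toy example}

The toy example of~\cite[Section~5.1]{BLV} has a controllable and observable block of size $n_0=2$, together with $A_1=\operatorname{diag}(-1,\dots,-m^2)$, $a_i=-(m+i)^2$ and $b_i=c_i=1$, where $m=n-2\geq1$. Fix $0<\delta<1$ and matrices satisfying~\eqref{lyap}. Unless the plant is truncated, both series in $\varrho_n$ diverge. However, \eqref{sum} holds, and $d_i\geq(m+i)(m+i-1)$ gives
\[
g_n\leq\frac{|K_0|\,|G|_0}{m\sqrt{\sD{P_0}}}.
\]
By Corollary~\ref{unb}, the untruncated closed loop has decay rate $\delta$ as soon as this bound is at most $\delta/2$.

\subsection{The Euclidean error bound is not sufficient}\label{counter}

Suppose that only $A_0$ is uncertain. The error condition of~\cite[Theorem~2]{BLV} then reduces to $2|\tilde F_0|<\delta$. That theorem asserts stability under this condition, given Assumption~\ref{a1}, a controllable and observable model, \eqref{lyap} for $\hat F_0$, and $\varrho_n\leq1$. Take $\delta=1$, $n=2$ and
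\begin{gather*}
A_0=\tfrac{65}4,\quad \hat A_0=16,\quad A_1=-2,\quad B_0=C_0=B_1=C_1=1,\\
a_i=-i-2,\quad b_i=2^{-i},\quad c_i=0,\quad K_0=G_0=-18 .
\end{gather*}
Then
\[
\hat F_0=\begin{bmatrix}-2&18\\0&-2\end{bmatrix},\qquad
\tilde F_0=\begin{bmatrix}0&0\\ \frac14&\frac14\end{bmatrix}.
\]
A suitable $P_0$ exists, $\varrho_n=0$, and $2|\tilde F_0|=1/\sqrt2<1$, so all the hypotheses hold. Yet $\det(\hat F_0+\tilde F_0)=-1$, so this matrix has a positive eigenvalue. Solutions with $e_1(0)=0$ satisfy $\dot X=(\hat F_0+\tilde F_0)X$, and the closed loop is unstable.

The proof in~\cite{BLV} bounds $\re(X^\ast P_0\tilde F_0X)$ by $|\tilde F_0|\,X^\ast P_0X$, whereas the valid factor is $|P_0^{1/2}\tilde F_0P_0^{-1/2}|$. This does not affect their Theorem~1.

\section{Conclusions}

The main theorem of~\cite{BLV} follows from the single estimate~\eqref{key}, in which the damping of the controlled block pays for the time integral of the spillover. The only quantity to be checked is the series $g_n$. The same estimate covers unbounded operators satisfying~\eqref{sum} and, for bounded operators, modelling errors with $g_n+\eta\leq\delta/2$.

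\end{document}
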